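# Minimax Estimation of Factor-Based Spot Volatility Matrices under Endogenous Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study large low-rank plus sparse spot volatility matrices when prices are observed asynchronously, with noise that may depend in any way on the efficient prices and across assets. Li, Linton and Zhang (2024) gave uniform convergence rates for this model in the max norm, the spectral norm and a relative Frobenius norm. We improve all three by polynomial factors and prove matching minimax lower bounds, in the relative norm when the idiosyncratic eigenvalues are bounded. The optimal spectral rate is in general faster than the one obtained by inserting the optimal entrywise rate into the usual thresholding bound. With $n$ observations per asset, Hölder exponent $1/2$, bounded idiosyncratic eigenvalues and $\varpi_p$ non-zero entries per row, it is $\varpi_p^{9/10}(\log p)^{1/5}n^{-1/10}$, against the earlier $\varpi_pn^{-1/12}$. The rate is attained by replacing thresholding with a linear program. The lower bounds hold even if the noise of each asset is Gaussian white noise.

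## 1 Introduction

The accuracy with which spot volatility can be recovered from $n$ noisy prices depends on what is assumed about the noise. If it is independent of the efficient price and volatility has Hölder exponent $\delta$, the benchmark is $n^{-\delta/(4\delta+2)}$ (Munk and Schmidt-Hieber, 2010). For $\delta=1/2$ this is $n^{-1/8}$, which Bibinger et al. (2019) attain for a fixed number of asynchronously traded assets. Such rates rely on a bias correction, and hence on restrictions on the joint law of noise and price. One may instead smooth more heavily and leave the bias uncorrected, as Christensen, Kinnebrock and Podolskij (2010) and Barndorff-Nielsen et al. (2011) do for integrated covariances.

When the number $p$ of assets is large, a factor model with sparse idiosyncratic covariance is usually imposed. Kong (2018) localises the POET method of Fan, Liao and Mincheva (2013) for noise-free data, and Chen, Mykland and Zhang (2020) do so for noisy data. Bu et al. (2023) obtain uniform rates for sparse spot matrices and for observed factors. The closest work is Li, Linton and Zhang (2024), henceforth LLZ. Their factors are latent, and they restrict only the law of each asset's own noise sequence. Their kernel POET estimator has an entrywise rate $\zeta_{\rm LLZ}$, which approaches $n^{-1/12}$ for non-vanishing noise as $\delta\uparrow1/2$. If the rows of the idiosyncratic matrix have $\ell_q$-sparsity $\varpi_p$, its spectral rate is $\varpi_p\zeta_{\rm LLZ}^{1-q}$ and its relative error is $p^{1/2}\zeta_{\rm LLZ}^2+\varpi_p\zeta_{\rm LLZ}^{1-q}$. We know of no faster rates, and no matching lower bounds, under these noise assumptions.

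This paper finds the minimax rates in that model. The table shows the case of non-vanishing noise, $\delta=1/2$, $q=0$, bounded idiosyncratic eigenvalues, $\varpi_p\lesssim n^{1/9}$ and large $p$. Logarithms are omitted.

| Loss | LLZ | Minimax rate |
|---|---|---|
| max norm | $n^{-1/12}$ | $n^{-1/10}$ |
| spectral norm, idiosyncratic matrix | $\varpi_pn^{-1/12}$ | $\varpi_p^{9/10}n^{-1/10}$ |
| relative error, full matrix | $p^{1/2}n^{-1/6}+\varpi_pn^{-1/12}$ | $\varpi_p^{2/5}n^{-1/10}$ |

The last two rows are our main contribution. For independent data (Cai and Zhou, 2012) and for integrated volatility under independent noise (Tao, Wang and Zhou, 2013), the optimal spectral rate is $\varpi_p$ times the $(1-q)$-th power of the entrywise rate. This rule fails here. The noise of one asset cannot be strongly correlated with many weakly correlated returns at once, so the bias it causes in its own row is bounded in Euclidean norm. An estimator that uses this fact can work at a higher frequency than is optimal for any single entry.

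Several ingredients come from earlier work. The first estimation step is a version of pre-averaging (Jacod et al., 2009). We analyse principal components as diversified portfolios, in the spirit of Fan and Liao (2022); that latent factors cost $1/p$ and not $p^{-1/2}$ was noted for independent data by Liao (2016). Shrinking the leading eigenvalues in POET was proposed by Wang and Fan (2017). Perturbations bounded in Euclidean norm for each variable were studied in sparse PCA by d'Orsi et al. (2020), who show that they can defeat covariance thresholding. Our lower bound uses the prior and the row-by-row testing argument of Cai and Zhou (2012). The new ingredients are the selection program (2.5) and the coupling in Lemma B.5.

Section 2 presents the model and the estimators, Section 3 the assumptions and theorems, and Section 4 concludes. Appendix A proves the theorems from the lemmas in Appendix B. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The relative norm is $\|D\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F$. The constants $c,C>0$ may change between occurrences and depend only on the constants in the assumptions. We write $a\lesssim b$ for $a\le Cb$, write $a\asymp b$ if also $b\lesssim a$, and set $0^0=0$.

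## 2 Model and methodology

### 2.1 Microstructure noise

On $[0,1]$, the $p$ efficient prices follow
$$dX_t=\mu_t\,dt+\Lambda(t)\,dW_t^F+\sigma_t^U\,dW_t^U .$$
Here $W^F$ and $W^U$ are independent standard Brownian motions of dimensions $k$ and $p$, and the coefficients are progressively measurable. The number $k\ge1$ is fixed and known. Asset $i$ is observed at its own times $t_1^i<\dots<t_{n_i}^i$:
$$Y_{i,t_j^i}=X_{i,t_j^i}+n_i^{-\beta_i}\chi_i(t_j^i)\varepsilon_{i,j}^*,\qquad 0\le\beta_i<1/2. \tag{2.1}$$
This is the model of LLZ, with the drifts collected in $\mu_t$. Put
$$\underline n=\min_in_i,\qquad m=\min_in_i^{1/2+\beta_i},\qquad \ell=\log(p\vee\max_in_i).$$
Note that $\underline n^{1/2}\le m\le\underline n$. Limits are taken as $p,\underline n\to\infty$, and inequalities are asserted for large $p$ and $\underline n$.

### 2.2 Large spot volatility matrices with conditional sparsity

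The targets are
$$\Sigma_U(t)=\sigma_t^U(\sigma_t^U)^\top,\qquad \Sigma_X(t)=\Lambda(t)\Lambda(t)^\top+\Sigma_U(t),$$
with entries $\sigma_{U,ij}(t)$ and $\sigma_{X,ij}(t)$. For constants $C_0\geq1$ and $0\le q<1$, and sequences $1\le\lambda_p\le\varpi_p$, we require
$$\max_i\sum_j|\sigma_{U,ij}(t)|^q\le C_0\varpi_p,\qquad \|\Sigma_U(t)\|\le C_0\lambda_p. \tag{2.2}$$
When the entries are bounded, the first inequality implies $\|\Sigma_U(t)\|\lesssim\varpi_p$. Thus $\lambda_p=\varpi_p$ gives the class of LLZ, while $\lambda_p=1$ gives the customary case of bounded idiosyncratic eigenvalues.

### 2.3 Estimation of the large spot volatility matrix

Choose integers $1/h$ and $M$, and let $N=M/h$. Divide $(0,1]$ into blocks $I_l=((l-1)/N,l/N]$, and group these into $1/h$ windows of $M$ consecutive blocks. Time $0$ is assigned to the first window.

For $t\in I_l$, let $\pi_i(t)$ be the observation time of asset $i$ in $I_l$ that is nearest to $t$. Let $\psi_l$ equal $-\sqrt{12}N^{3/2}$ on the left half of $I_l$ and $\sqrt{12}N^{3/2}$ on the right half. The pre-averaged returns are
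$$Z_{i,l}=\int_{I_l}\psi_l(t)Y_{i,\pi_i(t)}\,dt. \tag{2.3}$$
Let $z_i(\tau)\in\mathbb R^M$ have coordinates $M^{-1/2}Z_{i,l}$, where $l$ runs over the window containing $\tau$. Define
$$\widetilde\Sigma_X(\tau)=\big(\langle z_i(\tau),z_j(\tau)\rangle\big)_{p\times p},\qquad \widetilde\Sigma_U(\tau)=\widetilde\Sigma_X(\tau)-\widetilde\Sigma_C(\tau), \tag{2.4}$$
where $\widetilde\Sigma_C(\tau)$ consists of the $k$ leading terms in the spectral decomposition of $\widetilde\Sigma_X(\tau)$.

We next decide which entries $\widetilde\sigma_{ij}$ of $\widetilde\Sigma_U(\tau)$ to keep. Given tuning parameters $s$ and $\rho$, find non-negative numbers $\theta_{ij}=\theta_{ji}$ and $\omega_{ij}$ such that
$$
\begin{aligned}
&\sum_j\theta_{ij}\le s,\qquad \sum_j\omega_{ij}\widetilde\sigma_{ij}^2\le s\rho^2 &&\text{for every } i,\\
&\theta_{ij}+\omega_{ij}+\omega_{ji}\ge1 &&\text{whenever } |\widetilde\sigma_{ij}|>\rho .
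\end{aligned}\tag{2.5}
$$
This is a linear feasibility problem in $O(p^2)$ variables. Each large entry must be treated as signal, or charged to the noise of asset $i$, or charged to the noise of asset $j$. Signal entries are limited in number, and noise entries in their sum of squares.

Take any solution, or $\theta=0$ if there is none, and set
$$\widehat\Sigma_U(\tau)=\big(\widetilde\sigma_{ij}1\{\theta_{ij}\ge1/3\}\big)_{p\times p},\qquad 
\widehat\Sigma_X(\tau)=\frac{\widetilde\Sigma_C(\tau)}{1+\rho\sqrt{ps}}+\widehat\Sigma_U(\tau). \tag{2.6}$$
We use (2.4) for the max norm and (2.6) for the other two losses.

## 3 Main theoretical results

### 3.1 Regularity conditions

**Assumption 1.** *For some $0<\delta\le1$, the following hold almost surely for all $t,t'\in[0,1]$.*

*(i) $\max_i|\mu_{i,t}|\le C_0$, $\|\Sigma_X(t)\|_{\max}\le C_0$ and $\|\Sigma_X(t)-\Sigma_X(t')\|_{\max}\le C_0|t-t'|^\delta$.*

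*(ii) Condition (2.2) holds, and all eigenvalues of $\Lambda(t)^\top\Lambda(t)/p$ and of $\Sigma_X(t)$ are at least $1/C_0$.*

**Assumption 2.** *For each $i$, the sequence $(\varepsilon^*_{i,j})_j$ is centred, satisfies $\mathsf E\exp(|\varepsilon^*_{i,j}|/C_0)\le C_0$, and has strong mixing coefficients $\alpha_i(u)\le C_0e^{-u/C_0}$. The functions $\chi_i$ are deterministic and $|\chi_i|\le C_0$.*

**Assumption 3.** *The observation times are deterministic. With $t_0^i=0$, all gaps $t_j^i-t_{j-1}^i$ lie in $[1/(C_0n_i),C_0/n_i]$, and $0\le1-t_{n_i}^i\le C_0/n_i$.*

**Assumption 4.** *(i) $N\ell^5\le\underline n$ and $\eta:=N/m\to0$. The sequence $\zeta\to0$ satisfies*
$$h^\delta+\Big(\frac{\ell}{Nh}\Big)^{1/2}+\frac{\varpi_p}{p}\lesssim\zeta .$$
*(ii) We have*
$$\eta\lesssim(\varpi_p/\lambda_p)^{1/2}\zeta^{1-q/2},\qquad \varpi_p\zeta^{1-q}\lesssim\lambda_p . \tag{3.1}$$
*The tuning parameters are $s=\lceil C_0\varpi_p\zeta^{-q}\rceil$ and $\rho=A\zeta$, for a sufficiently large constant $A$.*

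**Remark 3.1.** (i) Nothing is assumed about the dependence between noise and prices, or between the noises of different assets. The noise need not be stationary.

(ii) Assumption 1 is stated in localised form. If it holds only on an event $\Omega_0$, the upper bounds below remain valid on $\Omega_0$, with the same exceptional probability. To see this, multiply the coefficients in Lemma B.1 by the indicator that the drift and variance bounds hold at time $t$; every other use of Assumption 1 is pathwise. This accommodates random constants. The slowly varying factor that LLZ allow in the Hölder condition, if unbounded, is absorbed by an arbitrarily small decrease in $\delta$.

(iii) For $\lambda_p=\varpi_p$, condition (3.1) holds whenever $\eta\lesssim\zeta$. It therefore adds no structural restriction to the class of LLZ. Its purpose is to permit $\eta$ to be much larger than $\zeta$.

### 3.2 Asymptotic theorems

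The first result shows that noise and asynchronicity move each vector $z_i(\tau)$ by $O(\eta)$.

**Proposition 3.1.** *Under Assumptions 1–3 and 4(i), there are random vectors $x_i(\tau)\in\mathbb R^M$ and an event $\mathcal E$ with $\mathsf P(\mathcal E)\ge1-Ce^{-2\ell}$ on which, for all $i,j$ and $\tau\in[0,1]$,*
$$\|z_i(\tau)-x_i(\tau)\|\lesssim\eta,\qquad 
|\langle x_i(\tau),x_j(\tau)\rangle-\sigma_{X,ij}(\tau)|\lesssim h^\delta+(\ell/M)^{1/2}.$$

**Theorem 3.1.** *Under Assumptions 1–3 and 4(i), on $\mathcal E$,*
$$\sup_{0\le\tau\le1}\|\widetilde\Sigma_U(\tau)-\Sigma_U(\tau)\|_{\max}\lesssim\zeta+\eta. \tag{3.2}$$
*If Assumption 4(ii) also holds, then on $\mathcal E$ the program (2.5) is feasible for every $\tau$, and*
$$\sup_{0\le\tau\le1}\|\widehat\Sigma_U(\tau)-\Sigma_U(\tau)\|\lesssim\varpi_p\zeta^{1-q}. \tag{3.3}$$

**Theorem 3.2.** *Under Assumptions 1–3 and 4(i), on $\mathcal E$,*
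$$\sup_{0\le\tau\le1}\|\widetilde\Sigma_X(\tau)-\Sigma_X(\tau)\|_{\max}\lesssim\zeta+\eta. \tag{3.4}$$
*If Assumption 4(ii) also holds, then on $\mathcal E$,*
$$\sup_{0\le\tau\le1}\|\widehat\Sigma_X(\tau)-\Sigma_X(\tau)\|_{\Sigma_X(\tau)}\lesssim\varpi_p^{1/2}\zeta^{1-q/2}. \tag{3.5}$$

**Remark 3.2.** (i) Let $n_i=n$, $\beta_i=\beta$ and $\ell\asymp\log p$. For every pre-averaging bandwidth, the rate in Theorems 3.1 and 3.2 of LLZ satisfies
$$\zeta_{\rm LLZ}\gtrsim\Big(\frac{N\ell}{m}\Big)^{1/2}+\Big(\frac{\varpi_p}{ph}\Big)^{1/2}+\Big(\frac{\ell}{Nh}\Big)^{1/2}+h^\delta .$$
In (3.2) and (3.4) the first two terms become $N/m$ and $\varpi_p/p$, which are at most their squares. The bounds also hold up to the ends of the time interval.

(ii) Bound (3.5) has no term $p^{1/2}\zeta^2$, so consistency in relative error no longer limits $p$ to a small power of $n$. This is due to the shrinkage in (2.6). The relative norm charges little for understating the common component and much for a large component in a slightly wrong direction. The shrinkage is specific to this loss.

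To optimise the bounds, define
$$\zeta_0=\Big(\frac\ell m\Big)^{\frac{\delta}{3\delta+1}},\qquad 
\zeta_*=\Big(\frac\ell m\sqrt{\frac{\lambda_p}{\varpi_p}}\Big)^{\frac{2\delta}{(6-q)\delta+2}},$$
and suppose that
$$m\ell^5\le\underline n,\qquad \varpi_p/p\le\zeta_*,\qquad \varpi_p\zeta_*^{1-q}\le\lambda_p. \tag{3.6}$$
For common $n$ and $\beta$, the first condition allows $\log p$ up to $n^{(1-2\beta)/10}$. If the last condition fails, the zero matrix already has spectral error $O(\varpi_p\zeta_*^{1-q})$.

**Corollary 3.1.** *Let Assumptions 1–3 and (3.6) hold. Given $\zeta$, take $1/h=\lceil\zeta^{-1/\delta}\rceil$, $M=\lceil\ell\zeta^{-2}\rceil$, and $s,\rho$ as in Assumption 4(ii). With probability at least $1-Ce^{-2\ell}$:*

*(i) for $\zeta=\zeta_0$, the errors in (3.2) and (3.4) are $O(\zeta_0)$;*

*(ii) for $\zeta=\zeta_*$, the error in (3.3) is $O(\varpi_p\zeta_*^{1-q})$ and the error in (3.5) is $O(\varpi_p^{1/2}\zeta_*^{1-q/2})$.*

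The lower bounds hold at each fixed time, and for every sampling design in which the assets are comparably informative.

**Theorem 3.3.** *Let Assumption 3 and (3.6) hold, with $C_0\ge\max(5,3k)$. Suppose that $\max_in_i^{1/2+\beta_i}\lesssim m$ and that $(\varpi_p\zeta_*^{-q})^2\le\lambda_pp^{1-c_0}$ for a constant $c_0>0$. There is $c>0$ such that, for every $\tau\in[0,1]$ and every estimator $\check\Sigma$, each of the following four events has probability at least $1/4$ under some model satisfying Assumptions 1 and 2:*
$$\|\check\Sigma-\Sigma_U(\tau)\|\ge c\,\varpi_p\zeta_*^{1-q}, \tag{3.7}$$
$$\|\check\Sigma-\Sigma_X(\tau)\|_{\Sigma_X(\tau)}\ge c\,\lambda_p^{-1}\varpi_p^{1/2}\zeta_*^{1-q/2}, \tag{3.8}$$
$$\|\check\Sigma-\Sigma_U(\tau)\|_{\max}\ge c\,\zeta_0,\qquad \|\check\Sigma-\Sigma_X(\tau)\|_{\max}\ge c\,\zeta_0. \tag{3.9}$$
*The model can be taken to have deterministic volatility, constant loadings and $\chi_i\equiv1$, with $(\varepsilon_{i,j}^*)_j$ i.i.d. standard normal for each $i$.*

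**Remark 3.3.** (i) Under these conditions the max-norm and spectral rates are minimax, logarithms included, for every $\lambda_p$. The relative rate is minimax when $\lambda_p$ is bounded.

(ii) We have $\zeta_*/\zeta_0\to0$ whenever $q>0$ or $\lambda_p/\varpi_p\to0$. For example, let $m=n^{1/2}$ and $\delta=1/2$. With $q=0$ and $\lambda_p=1$, we get $\zeta_*=\ell^{1/5}(n\varpi_p)^{-1/10}$, which gives the table in Section 1. With $q=1/2$ and $\lambda_p=\varpi_p$, the spectral rate is $\varpi_pn^{-1/19}$ up to logarithms. The thresholding formula $\varpi_p\zeta_0^{1-q}$ would give $\varpi_pn^{-1/20}$, and LLZ obtain $\varpi_pn^{-1/24}$.

(iii) As $\beta\uparrow1/2$ and $\delta\uparrow1/2$, the entrywise rate approaches $n^{-1/5}$. The corresponding rate of LLZ is $n^{-1/9}$.

## 4 Conclusion

We have determined the minimax rates for factor-based spot volatility matrices when the dependence between noise and prices is unrestricted. They are polynomially faster than the known rates for kernel POET, and the best pre-averaging frequency depends on both the loss and the sparsity.

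Some questions remain open. Our bounds for the relative error differ by a factor $\lambda_p$. The tuning uses $\delta$, $m$ and the sparsity parameters, and we have not studied data-driven choices or finite-sample performance. Finally, the least favourable noise may depend on future prices, as Assumption 2 and the assumptions of LLZ allow. We have not proved the lower bounds for non-anticipating noise.

## Appendix A: Proofs of the main theoretical results

### A.1 Proof of Proposition 3.1

By Assumptions 3 and 4(i), each block contains $\asymp n_i/N$ observations of asset $i$, and $|\pi_i(t)-t|\le C_0/n_i$. Also $\ell\le M$. For $u\in I_l$ put
$$\phi_l(u)=\int_{I_l}\psi_l(t)1\{u\le t\}\,dt,\qquad \phi_{i,l}(u)=\int_{I_l}\psi_l(t)1\{u\le\pi_i(t)\}\,dt.$$
The function $\phi_l$ is a tent of height $\sqrt{3N}$, so $\int\phi_l^2=1$. The two indicators differ only if $|t-u|\le C_0/n_i$, so $|\phi_{i,l}-\phi_l|\lesssim N^{3/2}/n_i$. Since $\int\psi_l=0$,
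$$Z_{i,l}=\int_{I_l}\phi_l\,dX_i+\int_{I_l}(\phi_{i,l}-\phi_l)\,dX_i+Nn_i^{-1/2-\beta_i}\nu_{i,l}, \tag{A.1}$$
where
$$\nu_{i,l}=(N/n_i)^{1/2}\sum_{j:\,t_j^i\in I_l}a_{ij}\varepsilon^*_{i,j} \tag{A.2}$$
with deterministic weights $|a_{ij}|\le C$.

Form $x_i(\tau)$ from the first term of (A.1), in the way $z_i(\tau)$ is formed from $Z_{i,l}$. Apply Lemma B.1 with $f_l=\phi_l$ to $X_i+X_j$ and $X_i-X_j$. By polarisation, $\langle x_i,x_j\rangle$ is within $C(\ell/M)^{1/2}$ of
$$M^{-1}\sum_l\int\phi_l^2(t)\sigma_{X,ij}(t)\,dt.$$
This is a weighted average of $\sigma_{X,ij}$ over the window. It is therefore within $C_0h^\delta$ of $\sigma_{X,ij}(\tau)$ for every $\tau$ in the window.

Lemma B.1 with $f_l=(n_i/N)(\phi_{i,l}-\phi_l)$ shows that the second term of (A.1) contributes a vector of norm at most $CN/n_i\le C\eta$. By Lemma B.2, the third contributes a vector of norm at most $C\eta$. Lemma B.1 has been used at most $Cp^2N\le Ce^{3\ell}$ times, so a union bound completes the proof. ∎

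### A.2 Proof of Theorem 3.1

On $\mathcal E$, Lemma B.3 applies at every $\tau$ with the same constants. The vectors in its part (i) satisfy $\|u_i\|\lesssim1$, so the Cauchy–Schwarz inequality gives (3.2).

Under Assumption 4(ii), $s\asymp\varpi_p\zeta^{-q}$, and (3.1) reads
$$\lambda_p\eta^2\lesssim s\zeta^2,\qquad s\zeta\lesssim\lambda_p. \tag{A.3}$$
Lemma B.4 now gives feasibility and (3.3). ∎

### A.3 Proof of Theorem 3.2

Bound (3.4) follows from Proposition 3.1 and the Cauchy–Schwarz inequality.

For (3.5), fix $\tau$ and put $y=\rho\sqrt{ps}$ and $L=\Lambda\Lambda^\top$. By (A.3), $\sqrt p(\zeta+\eta)\lesssim y$. Write
$$D=\frac{\widetilde\Sigma_C}{1+y}-L=\frac{\widetilde\Sigma_C-L}{1+y}-\frac{y}{1+y}L .$$
Lemma B.3(ii) and $0\preceq L\preceq\Sigma_X$ give
$$\|\Sigma_X^{-1/2}D\Sigma_X^{-1/2}\|\lesssim\frac{y+y^2}{1+y}+y=2y.$$
As $D$ has rank at most $2k$, we get $\|D\|_{\Sigma_X}\lesssim y/\sqrt p\lesssim\sqrt s\,\zeta$. By Assumption 1(ii) and Lemma B.4,
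$$\|\widehat\Sigma_U-\Sigma_U\|_{\Sigma_X}\le C_0p^{-1/2}\|\widehat\Sigma_U-\Sigma_U\|_F\lesssim\sqrt s\,\zeta .$$
Adding the two bounds proves (3.5). ∎

### A.4 Proof of Corollary 3.1

By (3.6), $\ell^5\le\underline n/m\le m$. Hence $\zeta_*\le\zeta_0\to0$, and $\varpi_p/p\le\zeta$ for both choices of $\zeta$. The tuning gives $h^\delta\le\zeta$, $\ell/M\le\zeta^2$ and $\eta\asymp(\ell/m)\zeta^{-2-1/\delta}$. By definition,
$$m\zeta_0^{3+1/\delta}=\ell,\qquad m(\varpi_p/\lambda_p)^{1/2}\zeta_*^{3+1/\delta-q/2}=\ell. \tag{A.4}$$
Thus $\eta\asymp\zeta_0$ in case (i). In case (ii), $\eta\asymp(\varpi_p/\lambda_p)^{1/2}\zeta_*^{1-q/2}\le\zeta_*^{1/2}$, and (3.1) holds. In both cases $\eta\to0$, so $N\ell^5\le m\ell^5\le\underline n$. Theorems 3.1 and 3.2 apply. ∎

### A.5 Proof of Theorem 3.3

We have $p\ge1/\zeta_*\ge1/\zeta_0\ge m^c$ and $\max_in_i\lesssim m^2$. Hence $\ell\lesssim\log p$.

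*A family of prices.* Take integers $a,d\ge1$ with $a\le\lambda_p$ and $ad\le p/2$, a number $0<h_0\le1$, and a symmetric $d\times d$ matrix $B$ with $\|B\|\le1/2$. Put
$$g(t)=(1-|t-\tau|/h_0)_+,\qquad V_t=\int_0^t(I_d+g(u)B)^{1/2}\,dW_u .$$
Split the first $ad$ assets into $d$ groups of size $a$, and the other assets into $k$ groups of nearly equal size. With $\iota(i)$ denoting the group of asset $i$, let
$$X_i=W_i'+V_{\iota(i)}\quad(i\le ad),\qquad X_i=W_i'+W^F_{\iota(i)}\quad(i>ad), \tag{A.5}$$
where $W,W',W^F$ are independent standard Brownian motions.

Both $\Sigma_U(t)$ and $\Sigma_X(t)$ are block diagonal, with first block
$$I_{ad}+(I_d+g(t)B)\otimes\mathbf 1_a\mathbf 1_a^\top. \tag{A.6}$$
This block has entries at most $5/2$ in absolute value and eigenvalues in $[1,3a]$. The second block of $\Sigma_U$ is the identity, and $\Lambda^\top\Lambda/p\succeq I_k/(3k)$. Also $|g(t)-g(t')|\le(|t-t'|/h_0)^\delta$. So Assumption 1 holds provided that
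$$\|B\|_{\max}\le h_0^\delta,\qquad a\max_u\sum_{v\ne u}|B_{uv}|^q\le2\varpi_p. \tag{A.7}$$

Suppose that all rows of $B$ have Euclidean norm at most $r$, with $r$ below a small constant. Lemma B.5 supplies noise of the stated form, under which the data are a randomisation, not depending on $B$, of independent vectors
$$\xi_l\sim\mathsf N(0,I_d+g_lB),\quad l=1,\dots,M_0,\qquad 0\le g_l\le1,\quad M_0\lesssim mrh_0+1. \tag{A.8}$$
It is thus enough to consider randomised estimators based on (A.8). Below, $c_1\in(0,1)$ is a sufficiently small constant.

*Proof of (3.7) and (3.8).* Put $s_*=\varpi_p\zeta_*^{-q}\ge\lambda_p$ and choose
$$a=\lfloor\lambda_p\rfloor,\quad s_0=\lfloor s_*/a\rfloor,\quad d_0=\lfloor p/(4a)\rfloor,\quad d=2d_0,\quad b=c_1\zeta_*,\quad h_0=\zeta_*^{1/\delta}.$$
The hypothesis $s_*^2\le\lambda_pp^{1-c_0}$ gives $a\le p^{1-c_0}$ and $s_0^2/d_0\lesssim p^{-c_0}$.

Draw $\gamma$, $\Theta$ and $B$ as in Lemma B.6. Each row of $B$ has at most $2s_0$ non-zero entries, all equal to $b$, so (A.7) holds. By (3.6), $s_0b\le2c_1$. Hence $\|B\|\le4c_1$, and we may take $r=b\sqrt{2s_0}\le4c_1$. By (A.4),
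$$M_0b^2\lesssim c_1^3m(s_*/\lambda_p)^{1/2}\zeta_*^{3+1/\delta}+c_1^2\lesssim c_1^2\log p .$$
For small $c_1$, therefore, $s_0^2\exp(4M_0b^2)/d_0\to0$ and Lemma B.6 applies.

Let $Q$ be $I_d\otimes\mathbf 1_a/\sqrt a$, padded with zero rows to size $p\times d$. Its columns are orthonormal. By (A.6),
$$Q^\top\Sigma_U(\tau)Q=Q^\top\Sigma_X(\tau)Q=(1+a)I_d+aB.$$
Let $\check\Theta$ be the upper right $d_0\times d_0$ block of $Q^\top\check\Sigma Q/(ab)$. Using the block diagonal form and the bound $3a$ on the norm of (A.6), we obtain
$$\|\check\Sigma-\Sigma_U(\tau)\|\ge ab\|\check\Theta-\Theta\|,\qquad 
\|\check\Sigma-\Sigma_X(\tau)\|_{\Sigma_X(\tau)}\ge\frac{b\|\check\Theta-\Theta\|_F}{3\sqrt p}. \tag{A.9}$$

Since $\Theta\mathbf 1=s_0\gamma$, estimate $\gamma_u$ by $1\{(\check\Theta\mathbf 1)_u>s_0/2\}$. With probability at least $1/4$ there are at least $d_0/5$ errors. In that case $\|(\check\Theta-\Theta)\mathbf 1\|^2\ge d_0s_0^2/20$, so $\|\check\Theta-\Theta\|\ge s_0/\sqrt{20}$. As $abs_0\asymp\varpi_p\zeta_*^{1-q}$, this gives (3.7).

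Alternatively, estimate $\gamma_u$ by the indicator that row $u$ of $\check\Theta$ has norm above $\sqrt{s_0}/2$. The same argument gives $\|\check\Theta-\Theta\|_F^2\ge d_0s_0/20$ with probability at least $1/4$. As $b(d_0s_0/p)^{1/2}\asymp\zeta_*s_*^{1/2}/\lambda_p$, this gives (3.8).

These probabilities are averages over $B$, so each bound holds for some $B$.

*Proof of (3.9).* Choose $a=1$, $d=\lfloor p/2\rfloor$, $b=r=c_1\zeta_0$ and $h_0=\zeta_0^{1/\delta}$. Let $B$ have a single non-zero entry $B_{uu}=b$, with $u$ uniform on $\{1,\dots,d\}$. Then (A.7) holds, and (A.4) gives $M_0b^2\lesssim c_1^2\log p$.

The Kullback–Leibler divergence of (A.8) from its law at $B=0$ is at most $M_0b^2/4$. By Fano's inequality, every estimator of $u$ errs with probability at least
$$1-\frac{M_0b^2/4+\log2}{\log d}\ge\frac12.$$
Distinct values of $u$ give targets at max-norm distance $b$, for both $\Sigma_U(\tau)$ and $\Sigma_X(\tau)$. This proves (3.9). ∎

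## Appendix B: Technical lemmas and proofs

**Lemma B.1.** *Let $R$ be a scalar continuous Itô process whose drift and spot variance $v_t$ are bounded by $C$. Let $f_l$ be deterministic and supported on $I_l$, with $|f_l|\lesssim\sqrt N$. If $\ell\le M$, then for each window, with probability at least $1-2e^{-5\ell}$,*
$$\Big|\frac1M\sum_l\Big[\Big(\int f_l\,dR\Big)^2-\int f_l^2v_t\,dt\Big]\Big|\lesssim(\ell/M)^{1/2}.$$

**Proof.** First let the drift be zero, and write $\mathsf E_l$ for conditional expectation at time $(l-1)/N$. Since $\int f_l^2v_t\,dt\le C$, the exponential supermartingale gives $\mathsf E_l\exp(t\int f_l\,dR)\le e^{Ct^2}$ for all real $t$. The bracketed terms $d_l$ are therefore martingale differences with $\mathsf E_l|d_l|^j\le j!C^j$. It follows that $\mathsf E_le^{td_l}\le e^{Ct^2}$ for $|t|\le c$. Iterating and applying Chernoff's bound gives
$$\mathsf P\Big(\Big|\sum_ld_l\Big|>C(\sqrt{Mx}+x)\Big)\le2e^{-x}.$$
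Take $x=5\ell$. On the resulting event, the vector $M^{-1/2}(\int f_l\,dR)_l$ has bounded norm. A bounded drift moves it by at most $CN^{-1/2}\le C(\ell/M)^{1/2}$, which proves the general case. ∎

The next proof uses three facts from Bosq (1998, Chapter 1). Two variables whose $\sigma$-fields have mixing coefficient $\alpha$ have covariance at most $4\alpha$ times the product of their sup norms. Their covariance is also at most $C\alpha^{1/2}$ times the product of their $L^4$ norms. The third fact follows from his Theorem 1.3(2). Consider $K$ centred variables bounded by $b$, with mixing coefficients $\alpha(\cdot)$, and let $g=K/(2j)$ for an integer $1\le j\le K/2$. Suppose every sum of at most $g+2$ consecutive terms, with weights in $[0,1]$, has variance at most $vg$. Then the total $S_K$ satisfies
$$\mathsf P(|S_K|>t)\le4\exp\Big(-\frac{t^2}{32vK+8bgt}\Big)+22K\Big(1+\frac{4bK}{t}\Big)^{1/2}\alpha(\lfloor g\rfloor). \tag{B.1}$$

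**Lemma B.2.** *Under Assumptions 2, 3 and 4(i), with probability at least $1-Ce^{-2\ell}$, the variables (A.2) satisfy $\sum_l\nu_{i,l}^2\lesssim M$ for every asset and every window.*

**Proof.** Outside an event of probability $Ce^{-4\ell}$, all $|\varepsilon^*_{i,j}|$ are at most $6C_0\ell$. Truncate at this level and recentre. The recentring changes $\nu_{i,l}$ by at most $Cn_i^{1/2}e^{-3\ell}\le C$. We may thus assume that the noise variables are centred, are bounded by $C\ell$, and have bounded fourth moments. The variance condition for (B.1) then holds with $v\le C$.

A block contains $K\asymp n_i/N\ge\ell^5$ observations. Apply (B.1) with $g\in[10C_0\ell,20C_0\ell]$ to get, for $x\ge1$,
$$\mathsf P(|\nu_{i,l}|>x)\le4\exp\{-c\min(x^2,x\sqrt\ell)\}+e^{-6\ell}.$$
Choose a constant $C_2$ for which $\mathsf P(\nu_{i,l}^2>C_2\ell)\le5e^{-6\ell}$. Outside an event of probability $5e^{-4\ell}$, we may replace every $\nu_{i,l}^2$ by $y_l=\min(\nu_{i,l}^2,C_2\ell)$. The same tail bound gives $\mathsf P(y_l>x)\le5e^{-cx}$ for $x\ge1$. Hence $\mathsf Ee^{cy_l}\le C$ for a smaller $c$.

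Fix an asset and a window, and sum over odd $l$; even $l$ are treated in the same way. Put $r=\lceil5\ell\rceil$. Independent variables $y_l'$ with the same marginal laws satisfy $\mathsf E\exp(c\sum y_l')\le C^M$. Therefore $\|\sum y_l'\|_{L^r}\lesssim M+r\lesssim M$.

Now expand $(\sum y_l)^r$ into at most $M^r$ monomials. Each involves at most $r$ blocks, separated by at least $c\ell^5$ observations. By the covariance inequality for bounded variables, its expectation differs from that of its independent version by at most
$$4rC_0e^{-c\ell^5}(C_2\ell)^r\le1.$$
Thus $\|\sum y_l\|_{L^r}\le CM$, and Markov's inequality gives $\mathsf P(\sum y_l>eCM)\le e^{-5\ell}$. There are at most $e^{2\ell}$ pairs of an asset and a window, and a union bound finishes the proof. ∎

The next two lemmas are deterministic. The first shows that removing the principal components preserves the structure found in Proposition 3.1.

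**Lemma B.3.** *Let Assumptions 1 and 4(i) hold, and suppose the inequalities of Proposition 3.1 hold at $\tau$. Suppress $\tau$ and put $\bar\zeta=\zeta+\eta$.*

*(i) There are vectors $u_i,r_i\in\mathbb R^M$ with*
$$\widetilde\sigma_{ij}=\langle u_i+r_i,u_j+r_j\rangle,\qquad \|r_i\|\lesssim\eta,\qquad |\langle u_i,u_j\rangle-\sigma_{U,ij}|\lesssim\zeta .$$

*(ii) $\|\Sigma_X^{-1/2}(\widetilde\Sigma_C-\Lambda\Lambda^\top)\Sigma_X^{-1/2}\|\lesssim\sqrt p\,\bar\zeta+p\bar\zeta^2$.*

**Proof.** Let $Z$ and $Z_0$ be the $p\times M$ matrices with rows $z_i^\top$ and $x_i^\top$. Put $G=ZZ^\top$ and $G_0=Z_0Z_0^\top$. The rows of $Z$, $Z_0$ and $\Lambda$ have bounded norms, and $\|G-G_0\|_{\max}\lesssim\eta$. The absolute row sums of $\Sigma_U$ are $O(\varpi_p)=O(p\zeta)$. Hence $\|G-\Lambda\Lambda^\top\|\lesssim p\bar\zeta$. By Weyl's inequality, the $k$ largest eigenvalues of $G$ are of order $p$.

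Let $\Delta$ be the diagonal matrix of these eigenvalues. Let the columns of $\sqrt p\,w$ be the corresponding orthonormal eigenvectors. Since $w=Gw\Delta^{-1}$ and the entries of $G$ are bounded, each row $w_i$ of $w$ has norm $O(1/p)$.

Put $J=\Lambda^\top w$, so that $\|J\|\lesssim1$. The rows of $\Sigma_Uw$ have norm $O(\varpi_p/p)$. Consequently,
$$\max_i\|(G_0w-\Lambda J)_i\|\lesssim\zeta,\qquad \max_i\|(Gw-\Lambda J)_i\|\lesssim\bar\zeta. \tag{B.2}$$
Multiplying by $w^\top$ gives
$$\|w^\top G_0w-J^\top J\|\lesssim\zeta,\qquad\|w^\top Gw-J^\top J\|\lesssim\bar\zeta. \tag{B.3}$$
As $w^\top Gw=\Delta/p$, the three $k\times k$ matrices in (B.3) have eigenvalues in $[c,C]$. In particular $J$ is invertible and $J(J^\top J)^{-1}J^\top=I_k$.

Let $P$ and $P_0$ be the orthogonal projections onto the column spaces of $Z^\top w$ and $Z_0^\top w$. These two matrices have singular values in $[c,C]$, and they differ in norm by at most $\sum_i\|z_i-x_i\|\|w_i\|\lesssim\eta$. Hence $\|P-P_0\|\lesssim\eta$. Moreover,
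$$ZPZ^\top=Gw(w^\top Gw)^{-1}w^\top G=\widetilde\Sigma_C. \tag{B.4}$$
By (B.2) and (B.3), the matrix $Z_0P_0Z_0^\top=G_0w(w^\top G_0w)^{-1}w^\top G_0$ is within $C\zeta$ of $\Lambda\Lambda^\top$ in max norm. Part (i) follows with $u_i=(I-P_0)x_i$ and $r_i=(I-P)z_i-u_i$.

For (ii), write $Gw=\Lambda J+D$, where $\|D\|\lesssim\sqrt p\,\bar\zeta$ by (B.2). Expand (B.4) and use
$$\|J(w^\top Gw)^{-1}J^\top-I_k\|\lesssim\bar\zeta,\qquad \|\Sigma_X^{-1/2}\Lambda\|\le1,\qquad \|\Sigma_X^{-1/2}\|\lesssim1.$$
This gives the stated bound. ∎

**Lemma B.4.** *Assume (2.2), (A.3) and the conclusion of Lemma B.3(i). Let $s$ and $\rho$ be as in Assumption 4(ii). Then (2.5) is feasible, and every solution gives*
$$\|\widehat\Sigma_U-\Sigma_U\|\lesssim s\zeta,\qquad\|\widehat\Sigma_U-\Sigma_U\|_F^2\lesssim ps\zeta^2 .$$

**Proof.** Write $\sigma_{ij}=\sigma_{U,ij}$.

*Step 1: the form of the error.* For any set $\mathcal A$ of at most $s$ indices, the Gram matrix of $(u_j)_{j\in\mathcal A}$ has norm at most $C_0\lambda_p+Cs\zeta\lesssim\lambda_p$. Hence, for every $i$,
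$$\sum_{j\in\mathcal A}\langle r_i,u_j\rangle^2\lesssim\lambda_p\eta^2\lesssim s\zeta^2 .$$
Let $\mathcal A_i$ index the $s$ largest values of $|\langle r_i,u_j\rangle|$. By the last display, the remaining values are $O(\zeta)$. Also $|\langle r_i,r_j\rangle|\lesssim\eta^2\lesssim\zeta$ by (A.3).

Put $c_{ij}=|\langle r_i,u_j\rangle|1\{j\in\mathcal A_i\}$. For a constant $C_1\ge1$ that does not depend on $A$,
$$|\widetilde\sigma_{ij}-\sigma_{ij}|\le C_1\zeta+c_{ij}+c_{ji},\qquad\sum_jc_{ij}^2\le C_1^2s\zeta^2. \tag{B.5}$$

*Step 2: feasibility.* Let $A\ge4C_1$ and $\mathcal G=\{(i,j):|\sigma_{ij}|>\zeta\}$. By (2.2), each row of $\mathcal G$ has at most $s$ elements. Take $\theta$ to be the indicator of $\mathcal G$.

If $(i,j)\notin\mathcal G$ and $|\widetilde\sigma_{ij}|>\rho$, then (B.5) gives $|\widetilde\sigma_{ij}|\le\rho/2+c_{ij}+c_{ji}$. Hence $|\widetilde\sigma_{ij}|\le4\max(c_{ij},c_{ji})$. For these pairs put $\omega_{ij}=1\{c_{ij}\ge c_{ji}\}$, and put $\omega_{ij}=0$ for all others. Then $\sum_j\omega_{ij}\widetilde\sigma_{ij}^2\le16C_1^2s\zeta^2\le s\rho^2$, and (2.5) is satisfied.

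*Step 3: an arbitrary solution.* The set $\widehat{\mathcal G}=\{(i,j):\theta_{ij}\ge1/3\}$ has at most $3s$ elements per row. Put $b_{ij}=|\widetilde\sigma_{ij}|1\{\omega_{ij}\ge1/3\}$. By (2.5), $\sum_jb_{ij}^2\le3s\rho^2$, and $|\widetilde\sigma_{ij}|\le\rho+b_{ij}+b_{ji}$ outside $\widehat{\mathcal G}$.

Let $D=\widehat\Sigma_U-\Sigma_U$ and $f_{ij}=b_{ij}+c_{ij}$. Together with (B.5), these bounds give
$$|D_{ij}|\le C\zeta+f_{ij}+f_{ji},\qquad\sum_jf_{ij}^2\lesssim s\zeta^2 .$$
The set $\mathcal H=\mathcal G\cup\widehat{\mathcal G}$ is symmetric and has at most $4s$ elements in each row and column. For unit vectors $x,y$, the Cauchy–Schwarz inequality gives
$$\sum_{(i,j)\in\mathcal H}|x_i|f_{ij}|y_j|\le\Big(\sum_{i,j}x_i^2f_{ij}^2\Big)^{1/2}\Big(\sum_{(i,j)\in\mathcal H}y_j^2\Big)^{1/2}\lesssim s\zeta .$$
The terms $f_{ji}$ and $C\zeta$ satisfy the same bound. So the restriction of $D$ to $\mathcal H$ has spectral norm $O(s\zeta)$, and its squared Frobenius norm is $O(ps\zeta^2)$.

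Outside $\mathcal H$ we have $|D_{ij}|=|\sigma_{ij}|\le\zeta$. By (2.2), each row of this symmetric remainder has absolute sum at most $s\zeta$ and sum of squares at most $s\zeta^2$. Both claims follow. ∎

The next lemma constructs noise that removes all information about $B$ above a frequency of order $mr$. The cutoff depends on the row norms of $B$, which can be much smaller than its spectral norm.

**Lemma B.5.** *Let Assumption 3 hold and $\max_in_i^{1/2+\beta_i}\lesssim m$. There is $c_*>0$ with the following property. Fix $a,d,h_0,\tau$ and $0<r\le c_*$. For every symmetric $B$ with $\|B\|\le1/2$ and row norms at most $r$, the prices (A.5) can be coupled with noise such that:*

*(i) the noise vector of asset $i$ is $\mathsf N(0,n_i^{-2\beta_i}I_{n_i})$;*

*(ii) the data have the law of a function of the vectors (A.8) and of independent auxiliary variables. The function, the auxiliary law, $M_0$ and the $g_l$ do not depend on $B$.*

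**Proof.** Put $N_0=\lceil C_*mr\rceil$, where $C_*\ge5$ is a large constant, and let $c_*=1/C_*$. Then $N_0\le\underline n$. Divide $[0,1]$ into $N_0$ equal cells $J_l$. Let $e_l=\sqrt{N_0}1_{J_l}$ and $g_l=N_0\int_{J_l}g$, and let $\Pi$ be the projection of $L^2[0,1]$ onto the span of the $e_l$. At most $2N_0h_0+2\lesssim mrh_0+1$ of the $g_l$ are non-zero.

*Step 1: a scalar construction.* For $|\mu|\le1/2$, let $\sigma_\mu$ denote multiplication by $(1+\mu g)^{1/2}$. Put $\bar\sigma_l=\|\sigma_\mu e_l\|=(1+\mu g_l)^{1/2}$.

Let $O_l$ be the plane rotation of $L^2(J_l)$ that takes $e_l$ to $\sigma_\mu e_l/\bar\sigma_l$ and fixes the orthogonal complement of these two vectors. Then $\|O_l-I\|=\|\sigma_\mu e_l/\bar\sigma_l-e_l\|\le3|\mu|$. Define $T_\mu$ on each $L^2(J_l)$ by
$$T_\mu f=O_l\big(f+(\bar\sigma_l-1)\langle e_l,f\rangle e_l\big).$$
Directly from this definition,
$$T_\mu^*T_\mu=I+\mu\sum_lg_l\langle e_l,\cdot\rangle e_l,\qquad (T_\mu-\sigma_\mu)\Pi=0,\qquad\|T_\mu-\sigma_\mu\|\le5|\mu|. \tag{B.6}$$

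*Step 2: a less informative process.* Write $B=\sum_j\mu_jv_jv_j^\top$ with orthonormal $v_j$. The processes $W^j=v_j^\top W$ are independent Brownian motions, and $V_t=\sum_jv_j\int\sigma_{\mu_j}1_{[0,t]}\,dW^j$. Define, by Wiener integrals over $[0,1]$,
$$\widetilde V_t=\sum_jv_j\int T_{\mu_j}1_{[0,t]}\,dW^j .$$
With $E_l(t)=\int_0^te_l$, the first identity in (B.6) gives
$$\mathsf{Cov}(\widetilde V_t,\widetilde V_{t'})=(t\wedge t')I_d+\sum_lg_lE_l(t)E_l(t')B .$$
Thus $\widetilde V$ has the law of $\sum_lE_l(t)\xi_l$ plus independent standard Brownian bridges on the cells, where the $\xi_l\sim\mathsf N(0,I_d+g_lB)$ are independent. Only the $\xi_l$ with $g_l\ne0$ depend on $B$.

*Step 3: the difference is small for each asset.* For $i\le ad$, let $D_i\in\mathbb R^{n_i}$ contain the values of $(\widetilde V-V)_{\iota(i)}$ at the observation times of asset $i$. For $i>ad$ put $D_i=0$. Let $R_i=\mathsf{Cov}(D_i)$.

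Let $K_i$ and $K_i^\circ$ be the covariance matrices, at these times, of a Brownian motion and of the process of bridges. For $x\in\mathbb R^{n_i}$ and $f=\sum_jx_j1_{[0,t_j^i]}$, we have $x^\top K_ix=\|f\|^2$ and $x^\top K_i^\circ x=\|(I-\Pi)f\|^2$. For $i\le ad$ and $u=\iota(i)$, (B.6) gives
$$x^\top R_ix=\sum_jv_{j,u}^2\|(T_{\mu_j}-\sigma_{\mu_j})f\|^2\le25(B^2)_{uu}\|(I-\Pi)f\|^2\le25r^2x^\top K_i^\circ x .$$
The matrix $K_i^\circ$ is block diagonal over the cells, and each block has trace at most $Cn_i/N_0^2$. Therefore $\|R_i\|\le Cn_i/(C_*m)^2$. Since $n_i^{1+2\beta_i}\lesssim m^2$, a large enough $C_*$ yields
$$R_i\preceq K_i,\qquad R_i\preceq\tfrac12n_i^{-2\beta_i}I. \tag{B.7}$$

*Step 4: making the noise white.* By (B.7),
$$\begin{pmatrix}K_i&R_i/2\\R_i/2&n_i^{-2\beta_i}I-R_i\end{pmatrix}
=\frac12\begin{pmatrix}R_i&R_i\\R_i&R_i\end{pmatrix}+\begin{pmatrix}K_i-R_i/2&0\\0&n_i^{-2\beta_i}I-3R_i/2\end{pmatrix}\succeq0 .$$
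Let $(A_i,A_i')$ be centred Gaussian with this covariance, independently over $i$ and independently of $(W,W^F)$. Construct the Brownian motion $W_i'$ of (A.5) so that its values at the observation times are $A_i$, filling in the rest of the path with independent randomness. The prices then have the required law.

Define the noise vector of asset $i$ to be $D_i+A_i'$. It is centred Gaussian with covariance $R_i+(n_i^{-2\beta_i}I-R_i)$, which proves (i).

The observed vector of asset $i$ equals $A_i+A_i'$ plus the sampled values of $\widetilde V_{\iota(i)}$ if $i\le ad$, or of $W^F_{\iota(i)}$ otherwise. The vectors $A_i+A_i'$ are independent of each other and of $(\widetilde V,W^F)$. Their laws $\mathsf N(0,K_i+n_i^{-2\beta_i}I)$ do not involve $B$. With Step 2, this proves (ii). ∎

The last lemma is the testing bound of Cai and Zhou (2012) in the form needed here. We give a direct proof.

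**Lemma B.6.** *Let $1\le s_0\le d_0/2$ be integers and $0<b\le1/(4s_0)$. Let $\gamma$ be uniform on $\{0,1\}^{d_0}$. Independently, let $\vartheta$ be uniform on the $d_0\times d_0$ zero–one matrices with row sums $s_0$ and column sums at most $2s_0$. Put*
$$\Theta=\mathrm{diag}(\gamma)\vartheta,\qquad B=b\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}.$$
*If $s_0^2\exp(4M_0b^2)/d_0\to0$, then eventually every randomised estimator of $\gamma$ based on (A.8) makes at least $d_0/5$ errors with probability at least $1/4$.*

**Proof.** Fix $u\le d_0$, and condition on the other coordinates of $\gamma$ and the other rows of $\vartheta$. Let $\mathcal J$ be the set of columns in which those rows have fewer than $2s_0$ ones. Then $|\mathcal J|\ge d_0/2$, and the support of row $u$ is uniform on the $s_0$-subsets of $\mathcal J$.

Let $B_-$ be $B$ with row and column $u$ removed, and put $\Gamma_l=I+g_lB_-$. Regard row $u$ of $\vartheta$ as a zero–one vector $x$ indexed like $B_-$. With coordinate $u$ placed first, $\xi_l$ has covariance
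$$\begin{pmatrix}1&\gamma_ubg_lx^\top\\\gamma_ubg_lx&\Gamma_l\end{pmatrix}.$$
Let $\mathsf E_0$ refer to $\gamma_u=0$, and let $L_x$ be the likelihood ratio of $(\gamma_u=1,x)$ against this law.

For symmetric $\Delta,\Delta'$ of norm less than one, Gaussian integration shows that the likelihood ratios of $\mathsf N(0,I+\Delta)$ and $\mathsf N(0,I+\Delta')$ against $\mathsf N(0,I)$ have product expectation $\det(I-\Delta\Delta')^{-1/2}$. Applying this after whitening gives
$$\mathsf E_0L_xL_{x'}=\prod_{l\le M_0}\big(1-b^2g_l^2x^\top\Gamma_l^{-1}x'\big)^{-1}.$$

The matrix $B_-$ is non-negative with row sums at most $1/2$. So $\Gamma_l^{-1}$ is dominated entrywise in absolute value by the symmetric matrix $\Omega=\sum_{j\ge0}B_-^j$, whose row sums are at most $2$. The vector $y=\Omega x'$ satisfies $0\le y_j\le2$ and $\sum_jy_j\le2s_0$. In particular $b^2x^\top y\le1/2$, and hence
$$\mathsf E_0L_xL_{x'}\le\exp(tx^\top y),\qquad t=2M_0b^2 .$$

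By Maclaurin's inequality, the average product over $s_0$-subsets of non-negative numbers is at most the $s_0$-th power of their mean. By convexity, $e^{ty_j}\le1+y_je^{2t}/2$. Averaging over $x$ therefore gives
$$\mathsf E_x\exp(tx^\top y)\le\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{ty_j}\Big)^{s_0}\le\exp\Big(\frac{2s_0^2e^{2t}}{d_0}\Big)\to1,$$
uniformly in $x'$ and in the conditioning.

Thus the $\chi^2$-divergence between the conditional laws given $\gamma_u=1$ and $\gamma_u=0$ tends to zero. Eventually every estimator of $\gamma_u$ errs with probability at least $2/5$. The fraction of errors lies in $[0,1]$ and has mean at least $2/5$, so it is at least $1/5$ with probability at least $1/4$. ∎
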